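# Visual-Feature Range Estimation with a Single Biased Accelerometer Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers that recover the range of a feature point from its bearing and inertial data integrate all three components of the acceleration. We ask what can be done with one component. The other two are arbitrary square-integrable functions, the accelerometer bias and gravity are unknown, and the gyroscope is exact. The range is then undetermined as long as the feature stays off the plane orthogonal to the sensor axis. For smooth motions that cross this plane in a nondegenerate way, each crossing either imposes an equation or frees a parameter, according to whether the share $\mu$ of rotation in the crossing speed is below or above $5/4$. This yields a counting condition that is necessary for identifiability, and generically sufficient if the sensor axis never moves on a circular cone. The minimum number of crossings is six. For the same motions we find the optimal order of the error under measurement noise of $L^2$ size $\epsilon$. It is a power of $\epsilon$ that depends on the motion, and a Riccati observer attains it from any initial guess. As an application, in coordinated flight with a known gravitational constant and under the same nondegeneracy assumptions, four crossings with $\mu<5/4$ generically give the range with no accelerometer.

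*Keywords:* Observer design; Range estimation; Unknown inputs; Robotics

## 1 Introduction

A camera gives the direction of a feature point but not its distance, so the scale has to come from another sensor. When that sensor measures linear velocity, range observers are well developed [5, 7]. With an inertial measurement unit the velocity and gravity must be estimated too. A closed-form batch solution is given in [10], and degenerate motions are studied in [14].

Yi, Jin and Manchester [15] design a globally exponentially convergent observer for one feature, with unknown accelerometer bias and unknown gravity. They require only interval excitation (IE) of a filtered regressor. More recent observers treat several unknown landmarks [2], both inertial biases [1], and optical flow [3]. All these designs integrate the full acceleration vector.

Once bearing and rotation are measured, however, the range is the only unknown function left in the model of [15], and the accelerometer supplies three differential equations for it. It is natural to ask whether one axis is enough. Without further knowledge no smaller number can work, since rescaling the scene changes neither bearing nor rotation.

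The closest earlier work that we know is Martinelli's study of reduced sensor suites [9], which goes down to one accelerometer and one feature. It uses rank tests, which concern arbitrarily short time intervals and depend on how the missing signals are modelled. Here the two missing components are arbitrary functions. There is then one differential equation for one unknown function, and a typical short interval carries a six-parameter family of indistinguishable motions.

In this paper we show that the ambiguity can be resolved at the *singular points* of that equation. These are the instants when the feature crosses the plane orthogonal to the sensor axis. For smooth motions with nondegenerate crossings (Definition 2) and an exact gyroscope, we prove the following.

- A counting condition on the crossings is necessary for identifiability. It is generically sufficient if the sensor axis never moves on a circular cone, and the minimum number of crossings is six (Proposition 2).
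- The best possible error under noise of size $\epsilon$ is of order $\epsilon^\beta$, with an explicit exponent determined by the motion (Proposition 3).
- A Riccati observer attains this order without differentiating signals or detecting crossings. With exact data and a growing gain, it converges exponentially along identifiable periodic motions whose crossings are all informative (Proposition 4).

We then apply the count to coordinated flight, where the lateral specific force vanishes. If the gravitational constant is known, the accelerometer can be removed and the minimum becomes four (Proposition 5).

Several tools are borrowed. The gyro-stabilized frame, in which attitude and gravity merge into one constant vector, comes from [15]. The normal form at a regular singular point is classical [4], and our count is related to index formulas for singular differential operators [8]. Singular points also produce uniqueness in shape from shading [12]. The observer is a deterministic Kalman filter [13] with the projector output used in [7], and its optimality follows Miller's principle for ill-posed problems [11]. To our knowledge, the counting condition and the error exponents are new.

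*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, $H^k$ for Sobolev spaces and $\mathsf e_i$ for canonical basis vectors. We set $\Omega_\times x=\Omega\times x$ and, for unit $x$, $\Pi_x=I_3-xx^\top$. The symbol $\lesssim$ hides a constant independent of $\epsilon$, and $\asymp$ means that $\lesssim$ holds both ways. Smooth means $C^\infty$. A property is *generic* in a class of smooth motions if it holds on an open and dense subset for the $C^\infty$ topology, the angular velocity being fixed.

## 2 Model and Problem Formulation

Let $z$ be the feature position and $v$ the robot velocity, both in the body frame, and let $R$ be the attitude. The model of [15] is

$$\dot z=-\Omega_\times z-v,\qquad \dot v=-\Omega_\times v+a+b_a+R^\top g,\qquad \dot R=R\Omega_\times,\qquad y=\frac z{|z|},\tag{1}$$

with unknown constant bias $b_a$ and gravity $g$. We measure the smooth angular velocity $\Omega$, the bearing $y$, and only the component $a_e=e^\top a$ along a body-fixed unit vector $e$.

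Let $\dot Q=Q\Omega_\times$ with $Q(0)=I_3$. Then $R^\top g=Q^\top g_c$ for an unknown constant $g_c\in\mathbb R^3$. Put

$$p=Qz,\quad s=Qy,\quad n=Qe,\quad m=\mathrm{col}(1,n),\quad \theta=\mathrm{col}(e^\top b_a,\,g_c).$$

Since $\dot p=-Qv$ and $\ddot p=-Q(a+b_a)-g_c$, the measurements say exactly that

$$\frac p{|p|}=s,\qquad n^\top\ddot p+m^\top\theta=-a_e .\tag{2}$$

**Definition 1.** A *motion* on $[0,T]$ is a pair $(p,\theta)\in H^2\times\mathbb R^4$ with $p$ nowhere zero. Its *record* is the pair $(s,a_e)$ given by (2). It is *identifiable* if no other motion has the same record.

For a smooth motion, set $h=n^\top s=e^\top y$, $k_1=\dot n^\top s$ and $k_2=\ddot n^\top s$.

**Definition 2.** A *crossing* is a zero of $h$. A smooth motion is *regular* if its crossings $t_1<\dots<t_N$ are simple zeros in $(0,T)$ and the numbers

$$\mu_j=\frac{k_1}{\dot h}\bigg|_{t_j}=\frac{z^\top(\Omega\times e)}{z^\top(\Omega\times e)-e^\top v}\bigg|_{t_j}\tag{3}$$

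satisfy $4\mu_j\notin\mathbb Z$. A crossing is *informative*, with sign $\sigma_j=+1$, if $\mu_j<5/4$. Otherwise it is *branching*, with sign $\sigma_j=-1$.

Thus $\mu_j$ is the share of the crossing speed that is due to rotation. A crossing is branching when translation cancels more than a fifth, but not all, of the rotational speed. We denote by $\mathcal I_0,\dots,\mathcal I_N$ the intervals into which the crossings divide $[0,T]$.

The statements of genericity need the following.

**Assumption 1.** The vector $n(t)$ does not stay in a plane during any time interval. Equivalently, $m$ is IE on every subinterval of $[0,T]$, that is, its four entries are linearly independent there.

Under Assumption 1, $\det(n,\dot n,\ddot n)\ne0$ on an open dense set of times. Otherwise $n$ would be constant, or $n\times\dot n$ would have a fixed direction, on some interval.

**Remark 1.** Adding $\varphi(t)n$ to $p$ changes $n^\top p$ freely and preserves $\dot n^\top p$. Adding $\varphi(t)\dot n$ does the reverse wherever $\dot n\neq0$. Moreover $\mu_j$ is the ratio of $\dot n^\top p$ to $\frac d{dt}(n^\top p)$ at $t_j$. Hence, under Assumption 1, regularity is generic among smooth motions, and every finite sequence of admissible values $\mu_j$ occurs.

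**Problem.** For regular motions:

- **P1.** Decide when the record determines the motion.
- **P2.** Find the best accuracy attainable from a noisy record, and an observer that attains it.

## 3 Identifiability with One Accelerometer Axis

The case $\Omega\equiv0$, although not regular, shows why crossings matter. The accelerometer then determines $e^\top z$ up to a quadratic polynomial. Three crossings fix that polynomial, and the range is $e^\top z/e^\top y$. With rotation the unmeasured components of the acceleration enter $e^\top z$, and a crossing may lose information as well as provide it.

### 3.1 Generation of Linear Equations

A motion with the same record as a smooth motion $(p,\theta)$ has the form $(p+\rho s,\theta+\vartheta)$, with $(\rho,\vartheta)$ in

$$\mathcal K=\Big\{(\rho,\vartheta)\in H^2\times\mathbb R^4:\ n^\top\tfrac{d^2}{dt^2}(\rho s)+m^\top\vartheta=0\Big\}.\tag{4}$$

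Conversely, every small element of $\mathcal K$ gives such a motion. Identifiability is therefore equivalent to $\mathcal K=\{0\}$.

To treat noise later, we consider an arbitrary difference $(q,\vartheta)\in H^2\times\mathbb R^4$ and define

$$\eta=\Pi_sq,\qquad f=n^\top\ddot q+m^\top\vartheta,\qquad X=\mathrm{col}(n^\top q,\ n^\top\dot q-\dot n^\top q,\ \vartheta)\in\mathbb R^6 .\tag{5}$$

Differentiation gives

$$\dot X_1=X_2+2\dot n^\top q,\qquad \dot X_2=f-m^\top\vartheta-\ddot n^\top q .\tag{6}$$

Away from the crossings we obtain

$$q=\eta+\frac{X_1-n^\top\eta}{h}\,s,\qquad \dot X=AX+d-\frac{n^\top\eta}{h}B,\tag{7}$$

where

$$\begin{gathered}AX=\mathrm{col}(X_2,-m^\top\vartheta,0_4)+\frac{X_1}hB,\\ B=\mathrm{col}(2k_1,-k_2,0_4),\qquad d=\mathrm{col}(2\dot n^\top\eta,\ f-\ddot n^\top\eta,\ 0_4).\end{gathered}\tag{8}$$

On an interval without crossings, the equation in (4) is thus equivalent to $\dot X=AX$, with $\rho=X_1/h$. In particular $\dim\mathcal K=6$ if there is no crossing.

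**Lemma 1.** For a regular motion, put $\tau=t-t_j$ and $\nu_j=2\mu_j$. Near $\tau=0$ there is a smooth invertible matrix $P_j(\tau)$, with

$$P_j(0)=[\,\mathsf e_2\ \cdots\ \mathsf e_6\ \ B(t_j)\,],$$

such that the substitution $X=P_j\,\mathrm{col}(U,w)$, $U\in\mathbb R^5$, turns $\dot X=AX$ into

$$\dot U=0,\qquad\tau\dot w=\nu_jw .$$

The last four entries of $U$ equal $\vartheta$, and $P_j$ depends continuously on the motion.

*Proof.* See Appendix A. ∎

On the two sides of $t_j$, a solution therefore reads

$$X=P_j(\tau)\,\mathrm{col}\big(U_j^\pm,\ c_j^\pm|\tau|^{\nu_j}\big).\tag{9}$$

Let $\mathcal S$ be the space of solutions of $\dot X=AX$ off the crossings that satisfy $U_j^-=U_j^+=:\mathrm{col}(u_j,\vartheta)$ for all $j$. It has dimension $N+6$, since $X(0)$ and the $c_j^+$ are free. For any sequence $\sigma$ of signs, let

$$\mathcal S_\sigma=\{X\in\mathcal S:\ c_j^-=c_j^+=0\text{ whenever }\sigma_j=+1\}.$$

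**Proposition 1.** For a regular motion with signs $\sigma$, the map $X\mapsto(X_1/h,\vartheta)$ is an isomorphism from $\mathcal S_\sigma$ onto $\mathcal K$. The smooth elements of $\mathcal K$ correspond to $\mathcal S_{(+1,\dots,+1)}$.

*Proof.* The first row of $P_j(0)$ is $(0,\dots,0,2k_1(t_j))$. Hence (9) gives

$$\rho=L_j(\tau)\,U_j^\pm+c_j^\pm\,\varphi_j(\tau)\,|\tau|^{\nu_j}/\tau,\tag{10}$$

with $L_j,\varphi_j$ smooth and $\varphi_j(0)=\nu_j\ne0$. Since $\nu_j\notin\mathbb Z$, the function $|\tau|^{\nu_j-1}$ is never smooth up to $0$. It lies in $H^2$ on one side of $0$ exactly when $\nu_j>5/2$, and then so does its extension by zero.

If $(\rho,\vartheta)\in\mathcal K$, it follows that $c_j^\pm=0$ at each informative crossing. Also $X$ is continuous by (5), so $U_j^-=U_j^+$. Conversely, (10) shows that $\rho\in H^2$ for every $X\in\mathcal S_\sigma$, and that $\rho$ is smooth exactly when all $c_j^\pm$ vanish. ∎

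Transporting a solution across $\mathcal I_j$ gives

$$\mathrm{col}(u_{j+1},c_{j+1}^-)=G_j\,\mathrm{col}(u_j,c_j^+,\vartheta),\qquad j=1,\dots,N-1,\tag{11}$$

where $G_j\in\mathbb R^{2\times6}$ depends only on $\Omega$ and $y$. For $N\geq1$, the space $\mathcal S_\sigma$ is the kernel of this finite linear system. Its unknowns are $\vartheta$, all the $u_j$, and the $c_j^\pm$ with $\sigma_j=-1$.

### 3.2 Excitation Condition

Let $S_0=0$ and $S_j=\sigma_1+\dots+\sigma_j$. The condition that replaces interval excitation is

$$S_N\ge6,\qquad 0\le S_j\le S_N\ \text{ for all }j,\qquad S_j\ge S_i-2\ \text{ for all }i<j.\tag{12}$$

**Proposition 2.** (*Counting condition*)

(a) Every identifiable regular motion satisfies (12). In particular it has at least six crossings.

(b) Under Assumption 1, a generic regular motion satisfying (12) is identifiable.

(c) If only smooth motions are admitted as competitors, then (a) and (b) hold with (12) replaced by $N\ge6$.

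*Proof.* We show, for an arbitrary sign sequence, that $\mathcal S_\sigma=\{0\}$ implies (12), and that the converse holds generically under Assumption 1. All three claims then follow from Proposition 1. For $N\le1$ we have $\mathcal S_\sigma\neq\{0\}$ and (12) fails, so let $N\ge2$.

*Step 1: counting.* In (11), each of $\mathcal I_1,\dots,\mathcal I_{N-1}$ carries two equations, while $\mathcal I_0$ and $\mathcal I_N$ carry none. Attach $u_j$ to both intervals adjacent to $t_j$, attach $c_j^-$ to the left one and $c_j^+$ to the right one, and attach $\vartheta$ to all intervals.

Define the *surplus* of a set of intervals as the number of its equations minus the number of unknowns attached only to its members. Every $k$ unknowns are attached to at least $k$ equations, for all $k$, if and only if all surpluses are nonnegative. The surplus of a set is the sum of the surpluses of its maximal runs of consecutive intervals, so it suffices to test runs.

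A crossing inside a run contributes $2-\sigma_j$ unknowns. A crossing at an end of the run contributes one if $\sigma_j=-1$ and none otherwise. Let $W$ be the sum of the signs of the inner crossings and of the negative end crossings. The surplus of the run is then

- $W+2$ if it contains neither $\mathcal I_0$ nor $\mathcal I_N$;
- $W$ if it contains exactly one of them;
- $S_N-6$ if it contains both.

In the first case $W$ is a sum of consecutive signs, and in the second it is an initial or a final sum. Thus (12) makes every surplus nonnegative. Conversely, suppose a consecutive sum is below $-2$, or an initial or final sum is negative. Discard the positive signs at its free ends. What remains is the value $W$ of a run with negative surplus. Hence (12) is equivalent to the nonnegativity of all surpluses.

*Step 2: matching.* If (12) fails, some set of unknowns occurs in fewer equations than it has members, so $\mathcal S_\sigma\ne\{0\}$.

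If (12) holds, Hall's marriage theorem [6] assigns to each unknown a distinct equation on an interval to which it is attached. Put coefficient one at the assigned places and zero elsewhere. This gives a system

$$E_j\,\mathrm{col}(u_{j+1},c^-_{j+1})=G_j'\,\mathrm{col}(u_j,c_j^+,\vartheta)$$

with trivial kernel. A small perturbation makes each $E_j\in\mathbb R^{2\times2}$ invertible and keeps the kernel trivial. So (11) has trivial kernel for $G_j=E_j^{-1}G_j'$, and hence for all $(G_1,\dots,G_{N-1})$ outside a proper algebraic set.

*Step 3: varying the $G_j$.* By Lemma 1 the $G_j$ are continuous in the motion, so triviality of the kernel is an open property. For density, choose $[t',t'']\subset\mathcal I_j$ on which $n,\dot n,\ddot n$ form a basis. Perturb $p$ by a smooth $\delta p\perp n$ supported inside this interval. The crossings and their normal forms do not change. By (8), $A$ changes by $\mathrm{col}(\varphi,0_4)\mathsf e_1^\top$, where

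$$\varphi=\frac{\mathrm{col}(2\dot n^\top\delta p,\ -\ddot n^\top\delta p)}{n^\top p}$$

is an arbitrary smooth $\mathbb R^2$-valued function with such support.

The transition matrix $\Phi$ of $A$ has last rows $[\,0\ \ I_4\,]$ and an invertible upper left $2\times2$ block $\Phi_{11}$. The first variation of the top two rows of $\Phi(t'',t')$ is

$$\int_{t'}^{t''}\Phi_{11}(t'',t)\,\varphi(t)\ \mathsf e_1^\top\Phi(t,t')\,dt .$$

The six entries of $\mathsf e_1^\top\Phi(t,t')$ are linearly independent. Indeed, a solution with $X_1\equiv0$ has $X_2\equiv0$ and $m^\top\vartheta\equiv0$, so it vanishes by Assumption 1. The variation is therefore onto $\mathbb R^{2\times6}$.

By the inverse function theorem, all nearby values of these two rows are attained by $C^\infty$-small perturbations. The matrix $G_j$ is obtained from them by a fixed invertible affine map. The intervals can be perturbed independently, so we can leave the algebraic set of Step 2. ∎

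**Remark 2.** Under Assumption 1, a nonzero element of $\mathcal K$ has $\rho\not\equiv0$. A failure of identifiability thus always affects the range. The order of the crossings also matters. Three consecutive branching crossings violate (12), however many informative ones surround them.

## 4 Position Observer with Noisy Measurements

### 4.1 Attainable Accuracy

Fix a regular motion and a nonempty compact set $J\subset[0,T]$ without crossings, for example $J=\{T\}$. With $\eta$ and $f$ as in (5), the ambiguity left by noise of size $\epsilon$ is measured by

$$\mathcal E_J(\epsilon)=\sup\Big\{\max_J|q|+|\vartheta|\ :\ \|q\|_{H^2}+|\vartheta|\le1,\ \ \|\eta\|+\|f\|\le\epsilon\Big\}.\tag{13}$$

Give each crossing the exponent

$$\alpha_j=\frac{5-4\mu_j}6,$$

which is positive exactly when the crossing is informative. For $X\in\mathcal S$, let $\alpha(X)$ be the largest $\alpha_j$ with $(c_j^-,c_j^+)\ne0$, or $-\infty$ if there is none. Call $X$ *visible* if $\vartheta\ne0$ or $X_1\not\equiv0$ on $J$. Set

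$$\alpha_J=\min_{X\text{ visible}}\alpha(X),\qquad \beta_J=\min\Big\{\frac34,\ \max\{0,\alpha_J\}\Big\}.\tag{14}$$

This number is found from finitely many rank tests on $\mathcal S$. By Proposition 1 it is positive whenever the motion is identifiable.

**Proposition 3.** (*Sharp error exponent*) For every regular motion,

$$\mathcal E_J(\epsilon)\asymp\epsilon^{\beta_J}\qquad\text{as }\epsilon\to0 .$$

Under Assumption 1, a generic regular motion with exactly six crossings, all informative, has

$$\beta_J=\min\Big\{\frac34,\ \frac{5-4\max_j\mu_j}{6}\Big\}\qquad\text{for every }J.$$

*Proof.* See Appendix B. ∎

With six crossings, the exponent is thus $3/4$ when all of them are dominated by translation. It is close to $1/6$ when the worst one is due almost entirely to rotation, and it tends to zero at the branching threshold.

### 4.2 Observer Design

Let $x=\mathrm{col}(p,\dot p,\theta)\in\mathbb R^{10}$. Denote the measured signals by $a_m$ and $y_m$, with $|y_m|=1$, and put $s_m=Qy_m$. We use the model

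$$\dot x=Fx-\mathrm{col}(0_3,n,0_4)\,a_m+E\xi,\qquad F=\begin{bmatrix}0&I_3&0\\0&0&-nm^\top\\0&0&0\end{bmatrix},\quad E=\begin{bmatrix}0\\ \Pi_n\\0\end{bmatrix},\tag{15}$$

where $\xi$ is the unknown input. The output matrix is $C=[\,\Pi_{s_m}\ \ 0\ \ 0\,]$. With a gain $\gamma(t)>0$ and a forgetting rate $\lambda\ge0$, the observer is

$$\begin{aligned}\dot{\hat x}&=F\hat x-\mathrm{col}(0_3,n,0_4)\,a_m-\gamma^2\Sigma C^\top C\hat x,\\ \dot\Sigma&=F\Sigma+\Sigma F^\top+EE^\top-\gamma^2\Sigma C^\top C\Sigma+\lambda\Sigma,\qquad\Sigma(0)=I_{10}.\end{aligned}\tag{16}$$

The estimates are read from $\hat x=\mathrm{col}(Q\hat z,-Q\hat v,\hat\theta)$.

**Proposition 4.** (*Riccati observer*) Consider a regular motion on $[0,T]$ and any initial guess $\hat x(0)$. Let $\beta=\beta_{\{T\}}$. The constants below may depend on the motion and on the initial guess.

(a) If $\|y_m-y\|+\|a_m-a_e\|\le\epsilon\le1$, $\gamma=1/\epsilon$ and $\lambda=0$, then

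$$|\hat z(T)-z(T)|+|\hat\theta(T)-\theta|\lesssim\epsilon^\beta .$$

(b) No estimator can guarantee a better order. For small $\epsilon$ there is a motion within distance one in $H^2\times\mathbb R^4$ whose record differs from the given one by at most $\epsilon$, and whose value of $(z(T),\theta)$ differs by at least a constant times $\epsilon^\beta$.

(c) Suppose that $\Omega$ and $z$ are smooth and $T$-periodic on $[0,\infty)$, and that the motion on $[0,T]$ is identifiable with only informative crossings. With exact measurements, $\lambda>0$ and $\gamma(t)=e^{\kappa t}$, $\kappa>0$, the errors $\hat z-z$, $\hat v-v$ and $\hat\theta-\theta$ tend to zero exponentially.

*Proof.* The Riccati solution exists and is positive definite for all $t$. To a trajectory of (15) on $[0,t]$ assign the cost

$$|x(0)-\hat x(0)|^2+\int_0^te^{\lambda t'}\big(|\xi|^2+\gamma^2|Cx|^2\big)\,dt'.\tag{17}$$

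Put $\tilde x=x-\hat x$ and $V=e^{\lambda t}\tilde x^\top\Sigma^{-1}\tilde x$. Differentiating $V$ shows that (17) equals

$$V(t)+\int_0^te^{\lambda t'}\big(|\xi-E^\top\Sigma^{-1}\tilde x|^2+\gamma^2|C\hat x|^2\big)\,dt' .$$

Hence $\hat x(t)$ is the end point of the trajectory $(p^*,\theta^*)$ of least cost, as in [13, §8.3].

For (a), subtract from $p$ the double integral of $n(a_m-a_e)$. The result is a trajectory of (15) with $\xi=\ddot p$ and $\|Cx\|\lesssim\epsilon$. Its cost is bounded independently of $\epsilon$, and so is the least cost. Thus

$$\|p^*\|_{H^2}+|\theta^*|\lesssim1,\qquad\|\Pi_{s_m}p^*\|\lesssim\epsilon .$$

The difference $(q,\vartheta)=(p^*-p,\theta^*-\theta)$ has $f=a_e-a_m$ and

$$\|\eta\|=\|\Pi_sp^*\|\le\|\Pi_{s_m}p^*\|+2\|s-s_m\|\max|p^*|\lesssim\epsilon .$$

Proposition 3 gives the claim.

For (b), take $(q,\vartheta)$ attaining half the supremum in (13), and consider $(p+c_0q,\theta+c_0\vartheta)$ with a small fixed $c_0>0$. Its component along $s$ stays above $\frac12\min|p|$, so its bearing differs from $s$ by at most a constant times $c_0|\eta|$. Its accelerometer reading differs by $c_0f$. For $c_0$ small the records differ by at most $\epsilon$, and Proposition 3 applies again.

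Part (c) is proved in Appendix C. ∎

**Remark 3.** The gain in (c) is unbounded, so that statement is meant for exact data. With noise, the gain should be set by the noise level as in (a).

## 5 Application to Coordinated Flight

In coordinated flight the specific force along the lateral body axis $e$ is zero. This fact can replace the remaining accelerometer. We assume nothing about thrust, lift or wind, so the ground velocity is unconstrained.

Let the gravitational constant $\mathsf g>0$ be known. A *coordinated motion* is a motion with

$$\theta=\mathrm{col}(0,g_c),\qquad|g_c|=\mathsf g,\qquad n^\top(\ddot p+g_c)=0 .$$

The direction of $g_c$ is unknown, and only $\Omega$ and $y$ are measured.

**Proposition 5.** If the bearing of a regular coordinated motion determines it among all coordinated motions, then (12) holds with $S_N\ge4$ in place of $S_N\ge6$. Under Assumption 1, this condition is generically sufficient among regular coordinated motions. In particular, four crossings are necessary, and a generic motion with exactly four crossings, all informative, is determined.

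*Proof.* The pair $(|p|,\theta)$ belongs to $\mathcal K_0=\{(\rho,\vartheta)\in\mathcal K:\vartheta_1=0\}$, and so does the corresponding pair of any competitor. If $\dim\mathcal K_0=1$, positivity of the range and the value of $\mathsf g$ force the two to coincide. If $\dim\mathcal K_0>1$, adding a small independent element and rescaling produces a different competitor.

Uniqueness is therefore equivalent to triviality of the kernel of (11) when $\vartheta$ is restricted to the plane

$$\Theta=\{\mathrm{col}(0,g'):\ g'\perp g_c\}.$$

Steps 1 and 2 of the proof of Proposition 2 apply with two unknown constants instead of four. This replaces $6$ by $4$. Openness follows as before.

For density, the perturbations of Step 3 must preserve coordination. Let $X^*$ be the solution of $\dot X=AX$ associated with $(|p|,\theta)$. By Step 3, a small change of the bearing inside $[t',t'']$ realizes any nearby transition matrix $\Phi'$ with last rows $[\,0\ \ I_4\,]$. Choose it so that $\Phi'X^*(t')=X^*(t'')$.

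For the new bearing $s'$, the solution $X'$ starting from $X^*(t')$ is close to $X^*$ and agrees with it near both ends of the interval. Hence $p'=X_1's'/(n^\top s')$ is a nearby smooth coordinated motion, unchanged outside $[t',t'']$. Since $X^*(t')\notin\mathbb R^2\times\Theta$, our choice places no constraint on the restriction of the top two rows of $\Phi'$ to $\mathbb R^2\times\Theta$. The restricted matrices $G_j$ can thus be varied freely. ∎

**Remark 4.** Such motions exist. On any interval where $n,\dot n,\ddot n$ form a basis, choose smooth functions $X_1,X_2$ and define $p$ by

$$n^\top p=X_1,\qquad 2\dot n^\top p=\dot X_1-X_2,\qquad\ddot n^\top p=-\dot X_2-n^\top g_c .$$

Then $n^\top(\ddot p+g_c)=0$, the crossings are the zeros of $X_1$, and $\mu_j=\frac12(1-X_2/\dot X_1)(t_j)$. Every finite sequence of admissible values $\mu_j$ is obtained in this way.

## 6 Concluding Remarks

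One biased accelerometer axis can fix the range of a single feature when gravity is unknown, and all the information that resolves the ambiguity arrives at isolated crossings. For regular motions, a count of these crossings decides identifiability in the generic case, and their rotational shares set the attainable accuracy. The price of the two missing axes is a more demanding trajectory and a noise exponent that can be small.

We have not treated gyroscope errors, tangential crossings, or the resonant values $4\mu_j\in\mathbb Z$. The last include crossings due purely to rotation or purely to translation. The error constants have not been evaluated numerically.

## Appendix

### A Proof of Lemma 1

Drop the index $j$. The matrix $M(\tau)=\tau A$ is smooth, and $M(0)=B\mathsf e_1^\top/\dot h$ evaluated at $t_j$. Let $D=\mathrm{diag}(0,0,0,0,0,\nu)$. The prescribed $P(0)$ is invertible because $k_1(t_j)\ne0$, and it satisfies $M(0)P(0)=P(0)D$. We must solve

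$$\tau\dot P=\mathcal A(\tau)P:=M(\tau)P-PD .$$

The eigenvalues of $\mathcal A(0)$ are $0$ and $\pm\nu$. None is a positive integer, so the Taylor coefficients of $P$ are determined recursively.

Choose an integer $l$ larger than the operator norm of $\mathcal A(\tau)$ on a compact neighbourhood of $0$. Let $P^{(l)}$ be the Taylor polynomial of degree $l-1$, so that $\mathcal AP^{(l)}-\tau\dot P^{(l)}=\tau^lY_0$ with $Y_0$ smooth. Then $P=P^{(l)}+\tau^lY$ is a solution provided

$$Y(\tau)=\int_0^1\zeta^{l-1}(\mathcal AY+Y_0)(\zeta\tau)\,d\zeta .$$

The right side is a contraction on $C^0$. By Leibniz's rule it is also a contraction on each $C^k$, for the norm $\sum_{i\le k}\varepsilon^i\max|Y^{(i)}|$ with $\varepsilon$ small. The fixed point is therefore smooth, and the construction is continuous in the motion.

Finally, the last four rows of $M$ vanish. In these rows, the first five columns of $P$ are constant. The sixth is a smooth solution of $\tau\dot Y=-\nu Y$, hence zero. So the last four entries of $U$ equal $\vartheta$. ∎

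### B Proof of Proposition 3

Let $\epsilon$ be small and put $\delta=\epsilon^{1/3}$. Fix $\tau_0>0$ so that the neighbourhoods $|t-t_j|\le\tau_0$ are disjoint, avoid $J$, and lie in the domains given by Lemma 1.

*Upper bound.* The bound is trivial if $\alpha_J\le0$, so assume $\alpha_J>0$. Let $(q,\vartheta)$ be admissible in (13).

*Step 1: forced normal form.* Near a crossing write $X=P\,\mathrm{col}(U,w)$. Since $P(0)^{-1}B(t_j)=\mathsf e_6$, the first five entries of $P^{-1}B/h$ are bounded. Also $X\in H^1$, so $U$ is absolutely continuous across the crossing. On $|\tau|\le\tau_0$, equation (7) gives

$$\|\dot U\|+\|\tau\dot w-\nu w\|\lesssim\epsilon .\tag{B.1}$$

*Step 2: informative crossings.* Define $X^\flat$ by $\dot X_1^\flat=X_2^\flat$ and $\dot X_2^\flat=f$, with zero initial values and zero remaining entries. Then $\|X^\flat\|_{H^1}\lesssim\epsilon$, and (6) gives $\|X-X^\flat\|_{H^3}\lesssim1$. Hence $w^\sharp=\mathsf e_6^\top P^{-1}(X-X^\flat)$ satisfies

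$$\max|w-w^\sharp|\lesssim\epsilon,\qquad\|w^\sharp\|_{H^3}\lesssim1,\qquad\|\tau\dot w^\sharp-\nu w^\sharp\|\lesssim\epsilon .$$

The operator $\tau\frac d{d\tau}-\nu$ is injective on quadratic polynomials. Splitting $\psi\in H^3(0,1)$ into its quadratic Taylor polynomial and a remainder therefore gives

$$|\psi(1)|\lesssim\|\tau\dot\psi-\nu\psi\|+\|\psi^{(3)}\| .$$

Applied to $\psi(\tau)=w^\sharp(\pm\delta\tau)$, this yields

$$|w^\sharp(\pm\delta)|\lesssim\delta^{-1/2}\epsilon+\delta^{5/2}\lesssim\delta^{5/2}.$$

Now integrate

$$\frac d{d\tau}\big(|\tau|^{-\nu}w^\sharp\big)=\frac{|\tau|^{-\nu}}\tau\big(\tau\dot w^\sharp-\nu w^\sharp\big)\tag{B.2}$$

outward from $\pm\delta$. By the Cauchy–Schwarz inequality and $\nu\ne-1/2$, the integral is $\lesssim\epsilon(\delta^{-\nu-1/2}+1)$. Since $\delta^{5/2-\nu}=\epsilon\,\delta^{-\nu-1/2}=\epsilon^{\alpha_j}$, we obtain

$$|w(\tau)|\lesssim|\tau|^\nu(\epsilon^{\alpha_j}+\epsilon)+\epsilon,\qquad\delta\le|\tau|\le\tau_0 .\tag{B.3}$$

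For $\tau>0$ this argument uses no value of $q$ after time $t_j+\tau$.

*Step 3: comparison with an exact solution.* On each $\mathcal I_j$, let $\bar X$ solve $\dot{\bar X}=A\bar X$ and agree with $X$ at one fixed point. By (7) and Gronwall's inequality, $|X-\bar X|\lesssim\epsilon$ on any fixed compact set without crossings. By (B.1), the jumps $U_j^+-U_j^-$ of $\bar X$ are $\lesssim\epsilon$.

The space $\mathcal S$ is the kernel of these jumps in a finite-dimensional space. A correction of size $\lesssim\epsilon$ therefore puts $\bar X$ in $\mathcal S$. Evaluating (B.3) at $\pm\tau_0$ gives

$$|c_j^\pm(\bar X)|\lesssim\epsilon^{\alpha_j}+\epsilon\qquad\text{at every informative crossing}.\tag{B.4}$$

By the definition of $\alpha_J$, an element of $\mathcal S$ is not visible if $c_j^\pm=0$ for all $j$ with $\alpha_j\ge\alpha_J$. The linear map $\bar X\mapsto(\bar X_1|_J,\bar\vartheta)$ thus factors through these coefficients, and

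$$\max_J|\bar X_1|+|\bar\vartheta|\lesssim\epsilon^{\alpha_J}+\epsilon .$$

Cover $J$ by finitely many compact intervals without crossings. On these, $q-\bar X_1s/h$ is $\lesssim\epsilon$ in $L^2$ by (7), and it is bounded in $H^2$. The interpolation inequality $\max|\psi|\lesssim\|\psi\|^{3/4}\|\psi\|_{H^2}^{1/4}$ bounds it by a constant times $\epsilon^{3/4}$. This proves the upper bound.

*Lower bound.* It suffices to construct pairs that meet the constraints of (13) up to constant factors. If $\alpha_J\le0$, a visible element lies in $\mathcal S_\sigma$. It has $\eta=0$ and $f=0$, so $\mathcal E_J(\epsilon)\gtrsim1$. Assume now that $\alpha_J>0$.

*Step 4: the bound $\epsilon^{\alpha_J}$.* Take a visible $X$ with $\alpha(X)=\alpha_J$, and start from $q=X_1s/h$. This function is in $H^2$ except at informative crossings with $(c_j^-,c_j^+)\ne0$. At such a crossing let $Z=c_j^\pm|\tau|^\nu P\mathsf e_6$ be the singular part of $X$. It solves $\dot Z=AZ$, and its last four entries vanish.

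Let $\chi$ be a fixed smooth cutoff rescaled so that it is $0$ for $|\tau|\le\delta$ and $1$ for $|\tau|\ge2\delta$. Replace the term $Z_1s/h$ of $q$ by

$$\tilde q=\chi\frac{Z_1}hs+\frac{\dot\chi Z_1}{2k_1}(s-hn).$$

Using $n^\top(s-hn)=0$ and $\dot n^\top(s-hn)=k_1$, we find

$$n^\top\tilde q=\chi Z_1,\qquad n^\top\dot{\tilde q}-\dot n^\top\tilde q=\chi Z_2 .$$

It follows that

$$n^\top\ddot{\tilde q}=\dot\chi\Big(Z_2+\frac{k_2-h\,\ddot n^\top n}{2k_1}Z_1\Big),\qquad\Pi_s\tilde q=-\frac{\dot\chi Z_1h}{2k_1}\Pi_sn .$$

The bracket is $O(|\tau|^{\nu+1})$, because $P(0)\mathsf e_6=B(t_j)$. Both residuals are therefore $O(\delta^\nu)$ and supported in $|\tau|\le2\delta$. Their $L^2$ norms are

$$\lesssim\delta^{\nu+1/2}=\epsilon^{1-\alpha_j}.$$

Moreover $\tilde q$ vanishes for $|\tau|\le\delta$, and its derivatives up to order two are $O(|\tau|^{\nu-3})$. Hence

$$\|\tilde q\|_{H^2}\lesssim\delta^{\nu-5/2}=\epsilon^{-\alpha_j}.$$

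Every modified crossing has $\alpha_j\le\alpha_J$. After multiplication by $\epsilon^{\alpha_J}$, the modified pair is thus bounded and has residuals $\lesssim\epsilon$. The modification changed neither $\vartheta$ nor the values on $J$, so $\mathcal E_J(\epsilon)\gtrsim\epsilon^{\alpha_J}$.

*Step 5: the bound $\epsilon^{3/4}$.* Take $t_*\in J$, a unit vector $d_*$ orthogonal to $n(t_*)$ and $\dot n(t_*)$, and a smooth compactly supported $\psi$ with $\psi(0)=1$. Put $\ell=\epsilon^{1/2}$, $\vartheta=0$ and

$$q=\ell^{3/2}\,\psi\Big(\frac{t-t_*}\ell\Big)\,d_* .$$

Then $\|q\|_{H^2}\lesssim1$ and $\|q\|\lesssim\epsilon$. Also $\|f\|\lesssim\epsilon$, since $n^\top d_*=O(\ell^2)$ on the support. As $|q(t_*)|=\epsilon^{3/4}$, the lower bound is complete.

*Six crossings.* By the proof of Proposition 2, a generic motion in the stated class is identifiable and has $(G_i)_{21}\neq0$ for all $i$. Identifiability gives $\alpha_J\ge\min_j\alpha_j$.

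Let $j$ attain this minimum. Since $\dim\mathcal S=12$, the elements with $c_i^\pm=0$ for all $i\ne j$ form a space of dimension at least two. Consider such an element with $\vartheta=0$, and choose $i$ with $j\notin\{i,i+1\}$. The second equation of (11) on $\mathcal I_i$ gives $u_i=0$. The element then vanishes on one whole side of $t_j$, and it is determined by its singular coefficient on the other side.

The elements with $\vartheta=0$ therefore span at most one dimension. Some element has $\vartheta\ne0$ and is visible for every $J$, so $\alpha_J=\alpha_j$. ∎

### C Proof of Proposition 4(c)

By periodicity $\ddot p$ is bounded, so the true trajectory has cost (17) of size $\lesssim e^{\lambda t}$. Let $t$ be large and put $\epsilon=e^{-\kappa t}$. Let $(q,\vartheta)$ be the least-cost trajectory on $[0,t]$ minus the true one.

Choose the integer $l$ with $T\le T':=t-lT<2T$. On $[lT,t]$ the cost bound gives

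$$\|\Pi_n\ddot q\|\lesssim1,\qquad\|\eta\|\lesssim\epsilon,\qquad f=0 .$$

Since $Q(lT+\cdot)=Q(lT)Q(\cdot)$, a time shift and a constant rotation move this window to $[0,T']$. All constants below are independent of $t$.

Write $q=q_0+q_1$, where $q_1$ is the double integral of $\Pi_n\ddot q$. Then $q_1$ is bounded in $H^2$, and $(q_0,\vartheta)$ lies in the ten-dimensional solution space of $\ddot q_0=-nm^\top\vartheta$. On that space $\|\Pi_sq_0\|_{L^2(0,T)}$ is a norm, because $\mathcal K=\{0\}$. Hence $\|q\|_{H^2}+|\vartheta|\lesssim1$ on $[0,T']$.

Let $b=\min\{1,\alpha_1,\dots,\alpha_N\}>0$. Applying (B.4) on $[0,T]$ and using $\mathcal K=\{0\}$ gives $|X(0)|\lesssim\epsilon^b$. In particular $|\vartheta|\lesssim\epsilon^b$.

We propagate this bound forward. Between the neighbourhoods of the crossings we use Gronwall's inequality. Inside such a neighbourhood, (B.1) controls $U$. Before the crossing, the identity (B.2) applied to $w$ controls $w$, and after the crossing (B.3) does. There is thus a fixed $K\ge0$ such that

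$$|X|\lesssim\epsilon^b\ell^{-K}$$

at all points of $[0,T']$ at distance at least $\ell$ from the crossings, for any $\ell\in[\epsilon^{1/3},\tau_0]$.

Using (7) at these points and the boundedness of $q$ elsewhere, we get

$$\|q\|_{L^2(0,T')}\lesssim\epsilon^b\ell^{-K-1}+\ell^{1/2}.$$

Taking $\ell$ to be a sufficiently small positive power of $\epsilon$ gives $\|q\|\lesssim\epsilon^{b'}$ for some $b'>0$. Finally, interpolation yields

$$\max\big(|q|+|\dot q|\big)\lesssim\|q\|^{1/4}\|q\|_{H^2}^{3/4}\lesssim e^{-\kappa b't/4}.$$

The values of $|q|$, $|\dot q|$ and $|\vartheta|$ at the end of the window are the three estimation errors at time $t$. ∎
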